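# The square-root barrier for parallel splitting methods with many separable operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** A parallel splitting method solves a variational inequality with $p$ separable operators by giving each operator to its own processor. We ask whether the number of iterations can be nearly independent of both $p$ and the condition number. We admit every randomized method whose processors send polynomially many bits per iteration, and we do not charge for computation. The operators are gradients of smooth strongly convex functions. Fix $\delta>0$, and take condition number $p^4$ and accuracy $1/p$. We prove that $\Omega(\sqrt p)$ iterations are necessary for blocks of dimension at most $p^\delta$ coupled by linear equations. For blocks of sufficiently large constant dimension coupled by a known polyhedron, $p^{1/2-\delta}$ iterations are necessary. Path following shows that the exponent $1/2$ is sharp as $\delta\to0$. We also find the dimension at which the obstruction begins. For blocks of dimension at most two, we propose a method with logarithmically many iterations and polylogarithmic messages. In dimension three, such messages force polynomially many iterations.

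**Keywords:** Variational inequalities; separable structure; parallel splitting; iteration complexity; lower bound; robustness.

**Mathematics subject classification:** 90C25, 90C33, 90C60, 65Y05

## 1 Introduction

Large optimization and equilibrium models are often assembled from many small components, which interact only through constraints. We consider the problem

$$\text{Find } x^*\in\Omega \text{ such that }\ \sum_{i=1}^p (x_i-x_i^*)^Tf_i(x_i^*)\ge0,\quad\forall x\in\Omega. \tag{1.1}$$

Here $x=(x_1,\dots,x_p)$, each block $x_i$ has dimension at most $d$, and $\Omega$ is nonempty, closed and convex. Each $f_i=\nabla\varphi_i$ is $1$-Lipschitz and $1/\kappa$-strongly monotone, and we call $\kappa$ the condition number. Thus $x^*$ minimizes $\sum_i\varphi_i(x_i)$ over $\Omega$. We normalize by assuming $\|f_i(0)\|\le1$ and $\|x^*\|\le1$. Unmarked norms are Euclidean.

He [2] gave parallel splitting augmented Lagrangian methods for two and three operators under linear constraints. Peng and Wu [1] made the subproblems explicit by means of inexact terms. On linear systems, they observed iteration counts that were insensitive to both size and conditioning. They ended by asking how to treat $p>3$ operators, and suggested arranging them in groups and super-groups.

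Convergence for arbitrary $p$ has since been obtained, for example by He, Hou and Yuan [3] and by Deng, Lai, Peng and Yin [4]. The question of robustness remains. Can some organization of the processors, hierarchical or otherwise, solve (1.1) in a number of iterations polylogarithmic in $p$ and $\kappa$? To cover all such organizations, we use the following definition.

**Definition 1.1.** *In a $B$-bit parallel splitting method, only processor $i$ knows $f_i$. The set $\Omega$, the parameters and a random string are public. In each iteration, all processors simultaneously broadcast $B$ bits each. A message may be any function of the sender's operator, the public data and the messages of earlier iterations. The output $\widehat x$ is a function of the public data and the messages. The method has accuracy $\varepsilon$ if $\|\widehat x-x^*\|\le\varepsilon$ with probability at least $2/3$ on every instance.*

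Local subproblems may therefore be solved exactly. Multiplier updates, correction steps and master problems are free. A nested method is covered when its innermost iterations are counted.

Much work concerns the total cost of such problems. Meyer [5], Hochbaum and Shanthikumar [6], and Chubanov [7] treated scalar blocks. Axiotis et al. [8] used repeated local approximation for decomposable submodular functions. Dong et al. [9] showed that a total number of subgradients nearly linear in $pd$ suffices, with no condition number. Ghadiri et al. [10] bounded the total number of bits. For parallel iterations, interior-point theory [11, 12] gives about $\sqrt p$ when $d$ is small, as noted in [9].

On the side of lower bounds, Arjevani and Shamir [13] bounded communication rounds under structural assumptions on the iterates. Bubeck et al. [14] studied parallel queries to a single function. These arguments hide information in high-dimensional data. They do not apply to small blocks with known coupling. Indeed, if the $f_i$ are affine and $d$ is small, each processor can send its whole operator to high precision in one iteration.

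In this paper we prove the following results. The lower bounds use $\kappa=p^4$, $\varepsilon=1/p$ and large $p$. The numbers $\delta$ and $K$ are fixed.

| Block dimension | Set $\Omega$ | Bits $B$ | Iterations |
|---|---|---|---|
| at most $p^\delta$ | affine | at most $p^K$ | $\Omega(\sqrt p)$ |
| a constant $O(K/\delta)$ | polyhedron | at most $p^K$ | at least $p^{1/2-\delta}$ |
| $3$ | polyhedron | at most $p^{1/71}$ | at least $p^{1/71}$ |
| at most $2$ | arbitrary | $O(\log^3(2p\kappa))$ | $O(\log(2p\kappa/\varepsilon))$ |

The first two rows are the main result. They show that the interior-point exponent is a property of the problem, and that no other splitting method improves it.

The proof embeds a chain of about $\sqrt p$ table look-ups in (1.1). Such a chain is sequential, by the pointer-chasing argument of Nisan and Wigderson [15]. The difficulty is convexity. A small block can turn a slight admixture of wrong inputs into a larger admixture of wrong outputs. In a plain chain this error grows exponentially, which ruins the condition number. We build a hierarchy that routes wrong inputs away from the correct computation and keeps the total growth bounded.

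Section 2 describes the two methods that give upper bounds, and Section 3 proves their convergence. Section 4 proves the lower bounds. Section 5 contains concluding remarks.

## 2 The proposed methods

In Sections 2 and 3 we assume $\varepsilon\le1$ and $\varphi_i(0)=0$. We also intersect $\Omega$ with the unit ball, which does not change $x^*$.

First let $d=2$. Scalar blocks are included by adding a dummy coordinate. For $x\in\Omega$ and $u\in R^{2p}$, the duality gap is

$$\Gamma(x,u)=\sum_i\big[\varphi_i(x_i)+\varphi_i^*(u_i)\big]-\min_{z\in\Omega}u^Tz\ \ge\ \frac{\|x-x^*\|^2}{2\kappa}, \tag{2.1}$$

where $\varphi_i^*$ is the convex conjugate. For given $(x,u)$, put

$$\psi_i(y)=\varphi_i(x_i+y)-u_i^T(x_i+y)+\varphi_i^*(u_i).$$

Put $\psi_0(y)=u^T(x+y)-\min_{z\in\Omega}u^Tz$ if $x+y\in\Omega$, and $\psi_0(y)=+\infty$ otherwise. All these functions have minimum zero, and their values at $0$ add up to $\Gamma(x,u)$. Direct substitution gives

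$$\Gamma(x+y,u+v)=\psi_0(y)+\psi_0^*(-v)+\sum_i\big[\psi_i(y_i)+\psi_i^*(v_i)\big]. \tag{2.2}$$

The method rests on the following fact about the plane. Let $\mathbb B$ be the unit disc.

**Lemma 2.1.** *Let $D\subset R\mathbb B$ be nonempty, compact and convex, and let $0<\gamma<1$ and $\tau>0$. There is a polygon $P$ with $O(\gamma^{-1}\log(2+R/\tau))$ vertices such that*

$$D\subset P\subset\bigcup_{1-\gamma\le\lambda\le1+\gamma}\lambda D+\tau\mathbb B. \tag{2.3}$$

Proof: On each side of the square $[-1,1]^2$, the support function $h_D$ is a convex function of one variable, and $|h_D|\le2R$. Cut the side at a minimizer. Cut each monotone part once for each of the values $0,\pm\tau(1+\gamma)^j$, $j\ge0$, that it attains. On each piece, $h_D$ varies by at most $\gamma\min|h_D|+\tau$.

Let $P$ be given by the inequalities $w^Ty\le h_D(w)$, for all cut points and corners $w$. By convexity and homogeneity,

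$$h_P(w)\le h_D(w)+\gamma|h_D(w)|+\tau\|w\|\quad\text{for all }w.$$

The right side is the support function of the convex set on the right of (2.3). ∎

**Method I ($d\le2$)**

`Step 0.` Let $\gamma=1/50$, $\theta=(1-\gamma)/(1+\gamma)$ and $\beta=\theta/(1+2\gamma)$. Choose $x\in\Omega$, and set $u=0$ and $g=2p\kappa$.

`Step 1.` Put $\tau=\frac\gamma2\sqrt{g/p}$. Take the levels $e_j=\gamma(1+\gamma)^jg/p$, $j\ge0$, up to the first one that exceeds $5g/\gamma$. Each processor $i$ does the following.

- It sends $G_i$, the least multiple of $g/p$ that is at least $2\psi_i(0)+g/p$.
- For each $j$, it takes the polygon $P$ of Lemma 2.1 for $D=\{\psi_i\le e_j\}$. For each vertex of $\theta P$, it sends the four corners of a cell containing that vertex in the grid of mesh $\tau/2$. These nodes receive the value $e_j+3\gamma G_i$.

Let $\widehat\psi_i$ be the lower convex envelope of these data, equal to $+\infty$ outside the convex hull of the nodes.

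`Step 2.` Find a minimizer $y$ of $\psi_0(y)+\sum_i\widehat\psi_i(y_i)$, with value $\widehat m$, and a dual solution $v$:

$$\psi_0^*(-v)+\sum_i\widehat\psi_i^*(v_i)=-\widehat m. \tag{2.4}$$

`Step 3.` Set $x:=x+y$, $u:=u+\beta v$ and $g:=g/2$. If $g\le\varepsilon^2/(2\kappa)$, output $x$. Otherwise go to Step 1.

The second method is classical. We include it to check that it fits Definition 1.1.

**Method II (any $d$)**

Every convex body in $R^n$ has a self-concordant barrier with parameter $O(n)$ [11]. Let $\Phi_0$ be such a barrier for $\Omega$ in its affine hull, with minimizer $x^0$. Let $\Phi_i$ be one for

$$E_i=\{z_i=(x_i,t_i):\ \|x_i\|\le2,\ \varphi_i(x_i)\le t_i\le6\}.$$

Put $z_i^0=(x_i^0,5)$ and

$$\Phi(z)=\Phi_0(x)+\sum_i\big[\Phi_i(z_i)-\nabla\Phi_i(z_i^0)^Tz_i\big].$$

Starting at $z^0$, follow the minimizers of $\Phi+s\sum_it_i$ by short Newton steps as $s$ increases. At each step, processor $i$ sends a rounded gradient and Hessian of its own term.

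## 3 Convergence of the proposed methods

**Lemma 3.1.** *Suppose that $\Gamma(x,u)\le g$ in Step 1 of Method I. Put $\epsilon_i=\gamma g/p+3\gamma G_i$. Then $\sum_i\epsilon_i\le13\gamma g$, $\psi_i\le\widehat\psi_i$, and*

$$\widehat\psi_i(\theta y)\le(1+\gamma)\psi_i(y)+\epsilon_i\quad\text{whenever }\psi_i(y)\le5g/\gamma. \tag{3.1}$$

Proof: The first claim follows from $\sum_iG_i\le4g$. Since $\psi_i$ is nonnegative with $1$-Lipschitz gradient, $\psi_i(z)\le2\psi_i(0)+\|z\|^2$. Hence $\psi_i(z)\le G_i$ for $\|z\|\le2\tau/\gamma$.

By (2.3), a node of level $j$ has the form $\lambda y+z$, where $\psi_i(y)\le e_j$, $1-3\gamma\le\lambda\le1-\gamma$ and $\|z\|\le2\tau$. Convexity gives

$$\psi_i(\lambda y+z)\le\lambda e_j+(1-\lambda)\psi_i\big(z/(1-\lambda)\big)\le e_j+3\gamma G_i.$$

So $\psi_i\le\widehat\psi_i$. For (3.1), take the least $e_j\ge\psi_i(y)$. Then $\theta y$ lies in the convex hull of the nodes of level $j$, and $e_j\le(1+\gamma)\psi_i(y)+\gamma g/p$. ∎

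**Theorem 3.1.** *For $d\le2$ and every $\Omega$, Method I reaches accuracy $\varepsilon$ in $O(\log(2p\kappa/\varepsilon))$ iterations, with $B=O(\log^3(2p\kappa))$.*

Proof: We show that $\Gamma(x,u)\le g$ always holds. Initially $\Gamma(x,0)\le\frac\kappa2\sum_i\|f_i(x_i)\|^2\le2p\kappa$.

Assume the bound at Step 1. By (3.1), each $\widehat\psi_i$ is finite near $0$, so Fenchel duality supplies $v$. Moreover

$$0\le\widehat m\le\psi_0(0)+\sum_i\widehat\psi_i(0)\le2g.$$

Write $A=\psi_0^*(-v)$ and $m_i=\widehat\psi_i^*(v_i)$. Then $A\ge-\psi_0(0)$ and $m_i\ge-\widehat\psi_i(0)$. Together with (2.4), this gives

$$A\ge-g,\qquad\sum_im_i\ge-2g,\qquad m_i\le2g.$$

If $\psi_i(z)\le5g/\gamma$, then (3.1) and Fenchel's inequality give

$$\beta v_i^Tz-\psi_i(z)\le\frac{m_i+\epsilon_i-\gamma\psi_i(z)}{1+2\gamma}.$$

Where $\psi_i(z)=5g/\gamma$, the right side is less than $-g$. The left side is concave and is at least $-g$ at $0$. Its supremum is therefore attained inside this level set, and

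$$\psi_i^*(\beta v_i)\le(m_i+\epsilon_i)/(1+2\gamma).$$

Also $\psi_0^*(-\beta v)\le\beta A$, because $\psi_0^*(0)=0$. By (2.2), (2.4) and $1-\beta\le4\gamma$,

$$\Gamma(x+y,u+\beta v)\le(\beta-1)A-\frac{2\gamma}{1+2\gamma}\sum_im_i+\sum_i\epsilon_i\le21\gamma g<g/2.$$

The iteration bound now follows from (2.1).

There are $O(\log2p)$ levels. By strong convexity, each level set lies within distance $O(\sqrt{\kappa g})$ of $0$. So each level has $O(\log(2p\kappa))$ nodes, and each node takes $O(\log(2p\kappa))$ bits. The number $G_i$ takes $O(\log 2p)$ bits. ∎

**Theorem 3.2.** *For every $d$ and $\Omega$, Method II reaches accuracy $\varepsilon$ in $O(d\sqrt p\,\log(2pd\kappa/\varepsilon))$ iterations, with $B=O(d^2\log(2pd))$.*

Proof: We use the standard estimates of [12, Chapter 4]. The body $E_i$ has diameter less than $11$ and contains the unit ball about $z_i^0$. Hence $\nabla^2\Phi_i\succeq I/121$ everywhere. At $z_i^0$, the gradient has norm $O(d)$ and the Hessian has norm $O(d^2)$. It follows that $\Phi$ is a barrier with parameter $\nu=O(pd^2)$, minimized at $z^0$.

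For $s=1/(110\sqrt p)$, the Newton decrement at $z^0$ is at most $1/10$. Whenever it is at most $1/10$, multiplying $s$ by $1+1/(20\sqrt\nu)$ leaves it at most $1/5$. An exact Newton step reduces it to at most $1/16$. It remains at most $1/10$ if the step has an error of local norm at most $1/100$. The objective error is at most $2\nu/s$, and we stop when this is at most $\varepsilon^2/(2\kappa)$.

Each step changes each $\nabla^2\Phi_i$ by a factor of at most $4$. Processor $i$ uses coordinates in which its previously transmitted Hessian is the identity, starting with the standard coordinates. All transmitted entries are then $O(d^2)$. Rounding them to precision $(2pd)^{-C}$, for a large absolute constant $C$, gives the required accuracy of the Newton step. ∎

## 4 A lower bound for every parallel splitting method

The notation of this section is independent of Sections 2 and 3. The integers $c,s,d$ are fixed, and $q$ is a large power of two. Implied constants may depend on $c,s,d$.

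We build a network of *units*. The variable of a unit is a list of vectors, called its *ports*. Each unit has a cone with finitely many generators. A *link* is an equation between two ports. Ports not mentioned in the description of a generator are zero.

### 4.1 Two encodings

Let $b=q^s=2^\rho$. A *letter* is an element of $\{\pm1\}^\rho$, and a *word* is a string of between $1$ and $c+1$ letters. Put $r=s(c+1)$. Give each word $\sigma$ a polynomial $P_\sigma$ over $\mathbb F_q$ of degree less than $r$, so that different words of the same length have different polynomials. We label the elements of $\mathbb F_q$ by $1,\dots,q$.

Let $\chi(\sigma)\in R^{q\times q}$ be the indicator of the graph of $P_\sigma$. This is the code of Kautz and Singleton [16]. For a word of length $j$, put

$$E(\sigma)=\big(\chi(\sigma|_1),\dots,\chi(\sigma|_j)\big),$$

where $\sigma|_i$ is the prefix of length $i$. For a nonnegative measure $\mu$ on words of length $j$, put $E(\mu)=\sum_\sigma\mu(\sigma)E(\sigma)$. Write $\mu(\ne\sigma)$ for its mass outside $\sigma$.

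**Lemma 4.1.** *Let $\theta=(1-r/q)^{-1}$. If $\|E(\mu)-E(\nu)\|_1\le\Delta$, then $\nu(\ne\sigma)\le\theta\,(\mu(\ne\sigma)+\Delta)$ for every $\sigma$.*

Proof: Sum the entries of the last component that lie off the graph of $P_\sigma$, and divide by $q$. This linear functional vanishes at $E(\sigma)$. At the code of any other word its value lies in $[1-r/q,1]$. Apply it to $E(\mu)-E(\nu)$. ∎

**Lemma 4.2.** *Let $d\ge3$, $N\ge2$ and $\eta=N^{-2/(d-2)}/(8d)$. There are vectors $v_{n,z},u_{n,z}\in R^d$, for $1\le n\le N$ and $z=\pm1$, with $\|v_{n,z}\|^2=2$, $\|u_{n,z}\|_\infty\le1$ and*

$$u_{n,z}^Tv_{n,z}=0,\qquad u_{n,z}^Tv_{n,-z}=\eta,\qquad-2\le u_{n,z}^Tv_{n',z'}\le0\quad(n'\ne n). \tag{4.1}$$

Proof: Put $\omega=\sqrt{2\eta}$. Take a regular grid with $\lceil N^{1/(d-2)}\rceil$ points per side in the cube inscribed in the unit ball of $R^{d-2}$. Lift it to the upper unit hemisphere in $R^{d-1}$. This gives $N$ unit vectors $w_{n,1}$ at mutual distance at least $3\omega$.

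Choose a unit vector $w_{n,-1}$ at distance $\omega$ from $w_{n,1}$. Any two of the $2N$ vectors have inner product at most $1-\eta$, with equality within each pair. Take $v_{n,z}=(1,w_{n,z})$ and $u_{n,z}=(\eta-1,w_{n,-z})$. ∎

### 4.2 The hierarchy

A *machine of height $g$*, $0\le g\le c$, has an input port and an output port for codes of words of length $c-g+1$.

**Height zero.** Such a machine is called a *leaf*. Let $Q\ge q$ be a power of two. Let $X\subset\mathbb F_Q$ consist of $\rho$ disjoint groups of $m$ points. Give the letters distinct polynomials $R_a$ over $\mathbb F_Q$ of degree less than $s$. The *line* of $a$ is $\{(x,R_a(x)):x\in X\}$. Two lines share fewer than $s$ points. Suppose at most $N$ lines pass through any point, and at each point give these lines distinct numbers $n\le N$.

Choose $M\le m$ with

$$\eta M\ge q. \tag{4.2}$$

A pattern $z\in\{\pm1\}^X$ is *regular* if each of its group sums has absolute value at least $M$. Let $\pi(z)$ be the letter formed by the signs of these sums. Two regular patterns with different letters differ in at least $M$ places.

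Each leaf has its own secret table, containing a pattern $Z(a)$ for every letter $a$. Its group sums will always be nonzero. The leaf consists of the following units.

- There is a *gate* at each point $(x,y)\in X\times\mathbb F_Q$. It has one port in $R^d$. For each line $a$ through the point, with number $n$, it has the generator $v_{n,Z(a)_x}$.
- There is one *controller*, linked to all gates. It has a generator for each word $\sigma$ and each regular pattern $z$. Let $a$ be the last letter of $\sigma$. The generator puts $E(\sigma)$ on the input port. At each point $(x,R_a(x))$ it puts $v_{n,z_x}$ on the gate port, where $n$ is the number of $a$ there. On the output port it puts the code of $\sigma$ with its last letter replaced by $\pi(z)$.

The map $F$ computed by the leaf replaces the last letter $a$ by $\pi(Z(a))$.

**Height $g\ge1$.** Take $q^2$ machines of height $g-1$, called children and indexed by $(t,y)\in\mathbb F_q^2$. Add units $S_0,\dots,S_q$, called *switches*. The input of child $(t,y)$ is linked to its own port of $S_{t-1}$, and its output to its own port of $S_t$. Below, $\sigma$ ranges over words of length $j=c-g+1$ and $a$ over letters.

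- $S_0$ has a generator for each $\sigma$. It puts $E(\sigma)$ on the input port. On the port to child $(1,P_\sigma(1))$ it puts the code of $\sigma$ with its last letter repeated.
- $S_t$, $1\le t<q$, has a generator for each $\sigma a$. It puts $E(\sigma a)$ on the port from child $(t,P_\sigma(t))$ and on the port to child $(t+1,P_\sigma(t+1))$.
- $S_q$ has a generator for each $\sigma a$. It puts $E(\sigma a)$ on the port from child $(q,P_\sigma(q))$. On the output port it puts the code of $\sigma$ with its last letter replaced by $a$.

The *run* from $\sigma$ follows these rules through the $q$ children selected by $P_\sigma$, and produces a word $F\sigma$. A run is *regular* if every table pattern that it uses is regular. Only the cones of the gates depend on the secret tables.

Now give arbitrary nonnegative weights to all generators of a machine. They determine all port vectors. They also determine measures $\mu^{\rm in}$ and $\mu^{\rm out}$ on the words at the input and output ports. The *mismatch* is the sum, over internal links, of the $\ell_1$ distances between the two linked vectors. The next lemma is the key estimate.

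**Lemma 4.3.** *There are constants $C_g$, independent of $q$, with the following property. If a machine of height $g$ has mismatch at most $\Delta$, then the masses of $\mu^{\rm in}$ and $\mu^{\rm out}$ differ by at most $\Delta$. If moreover the run from $\sigma$ is regular, then*

$$\mu^{\rm out}(\ne F\sigma)\le\Big(1+\frac{C_g}q\Big)\mu^{\rm in}(\ne\sigma)+C_gq^g\Delta. \tag{4.3}$$

Proof: The mass at a word port is $1/q$ times the sum of the entries of its first component. Each generator of a switch or controller takes in one word and sends out one word. Summing over these units proves the first claim. Put $\xi=\mu^{\rm in}(\ne\sigma)$.

*The case $g=0$.* Let $a$ be the last letter of $\sigma$. At each gate on the line of $a$, apply the functional $u_{n,Z(a)_x}$, and add the results. On the gate side of the links, the sum is nonpositive by (4.1). On the controller side it is therefore at most $\Delta$.

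A controller generator with last letter $a$ and pattern $z$ contributes $\eta$ times the Hamming distance between $z$ and $Z(a)$. This is nonnegative, and is at least $\eta M\ge q$ if $\pi(z)\ne\pi(Z(a))$. A generator with another last letter contributes at least $-2s$, and these generators have total weight at most $\xi$. So the generators with input $\sigma$ and a wrong output have weight at most $(2s\xi+\Delta)/q$. This proves (4.3).

*The case $g\ge1$.* Regard the weights of $S_t$ as a measure $\nu_t$ on words of length $j+1$. Let $\sigma a_t$ be the word carried by the run at $S_t$, and put

$$\tau_t=\nu_t(\sigma a_t),\qquad W_t=\{\sigma'a:\ P_{\sigma'}(t)=P_\sigma(t)\},\qquad m_t=\nu_0(W_t).$$

Thus $W_t$ consists of the words routed to the same child as the run at step $t$. If $\sigma'\ne\sigma$, then $\sigma'a$ lies in fewer than $r$ of these sets. Hence

$$m_t=\tau_0+e_t,\qquad e_t\ge0,\qquad\sum_{t=1}^qe_t\le r\xi. \tag{4.4}$$

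The indicator of $W_t$ is one entry of the $j$-th component of the code. No generator in a child or an intermediate switch changes the first $j$ letters. Summing as we did for the mass gives

$$|\nu_{t'}(W_t)-m_t|\le\Delta\quad\text{for all }t,t'. \tag{4.5}$$

Consider the child $(t,P_\sigma(t))$. Switch $S_{t-1}$ sends it the restriction of $\nu_{t-1}$ to $W_t$, whose wrong mass is $\nu_{t-1}(W_t)-\tau_{t-1}$. Switch $S_t$ receives from it the restriction of $\nu_t$ to $W_t$, whose wrong mass is $\nu_t(W_t)-\tau_t$.

Apply Lemma 4.1 to the incoming link, the induction hypothesis to the child, and Lemma 4.1 to the outgoing link. With (4.5), we obtain

$$m_t-\tau_t\le G\,(m_t-\tau_{t-1})+O(q^{g-1})\Delta,$$

where $G=\theta^2(1+C_{g-1}/q)=1+O(1/q)$. For $\lambda_t=\tau_0-\tau_t$, this reads

$$\lambda_t\le G\lambda_{t-1}+(G-1)e_t+O(q^{g-1})\Delta,\qquad\lambda_0=0.$$

Since $G^q=O(1)$, (4.4) gives $\lambda_q\le O(1/q)\xi+O(q^g)\Delta$. The mass of $\nu_q$ is at most $\tau_0+\xi+\Delta$. Therefore $\mu^{\rm out}(\ne F\sigma)\le\xi+\lambda_q+\Delta$, which proves (4.3). ∎

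### 4.3 The variational inequalities

Take a machine of height $c$. Fix its input to be $E(a_0)/\sqrt p$, for a public letter $a_0$. The run from $a_0$ visits $L=q^c$ leaves, which write letters $a_1,\dots,a_L$. Its output is $a_L$. We form Problem (1.1) in two ways.

*Affine form.* Each switch is a block, and $K_i$ is its cone. Each entire leaf is a block, and $K_i$ is the product of the cones of its units. The set $\Omega$ is defined by the links and the input equation.

*Small-block form.* Each gate is a block, and $K_i$ is its cone. Each of the $q^2$ output entries is a scalar block, with $K_i=R$. The set $\Omega$ consists of the values that extend to the switches and controllers so that these lie in their cones, and all links and the input equation hold. It is a polyhedron.

In both forms $\Omega$ is independent of the tables. We add dummy blocks fixed at zero, so that there are $p$ blocks. Put $\kappa=p^4$ and

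$$\varphi_i(x_i)=\tfrac14\operatorname{dist}(x_i,K_i)^2+\tfrac1{2\kappa}\|x_i\|^2. \tag{4.6}$$

Then $f_i$ is $1$-Lipschitz and $1/\kappa$-strongly monotone, and $f_i(0)=0$.

**Lemma 4.4.** *Suppose that the total dimension is at most $p^{3/2}$, that $L\le\sqrt p$, and that $L(q+|X|)=o(p)$. If $p$ is large and the run from $a_0$ is regular, then $\|x^*\|\le1$. Moreover, $a_L$ can be read from any $\widehat x$ with $\|\widehat x-x^*\|\le1/p$, without knowing the tables.*

Proof: By homogeneity we may multiply all variables by $\sqrt p$. The run gives a point $x^\circ\in\Omega$ with every block in its cone, and $\|x^\circ\|^2=O(L(q+|X|))\le p$. Comparison with $x^\circ$ gives

$$\|x^*\|^2\le p,\qquad\sum_i\operatorname{dist}(x_i^*,K_i)^2\le2p^{-3}.$$

In the small-block form, extend $x^*$ to the other units. Move every block to the nearest point of its cone, and represent the result by generator weights. The total $\ell_1$ displacement is at most $\Delta=\sqrt2\,p^{-3/4}$. This also bounds the mismatch.

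By Lemma 4.1, $\mu^{\rm in}(\ne a_0)\le\theta\Delta$. By Lemma 4.3, $\mu^{\rm out}$ has mass $1+O(\Delta)$, of which $O(L\Delta)=O(p^{-1/4})$ lies outside $a_L$. So each output entry of $x^*$ is within $o(1)$ of the corresponding entry of $\chi(a_L)$. The rescaled error of $\widehat x$ is at most $p^{-1/2}$. Rounding its output entries gives $\chi(a_L)$. ∎

### 4.4 The information in the messages

We use two distributions of the secret tables.

- **Distribution I.** For each leaf, letter and group, draw one independent uniform sign and repeat it $m$ times. All patterns are regular.
- **Distribution II.** All signs are independent and uniform, and $m$ is odd. We use this only in the small-block form.

The next proof adapts the pointer-chasing argument of [15].

**Lemma 4.5.** *Fix a deterministic method with $L-1$ iterations. Let $J$ bound the total number of bits sent by the processors that hold gates. Any function of the messages equals $a_L$ with probability at most $1/b+L\sqrt H$, where*

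$$H=\frac Jb\ \text{ for Distribution I},\qquad H=O\Big(\frac{\rho^2L}m+\frac{\rho J}{mb}\Big)\ \text{ for Distribution II}.$$

Proof: A leaf has an index $(t_1,y_1,\dots,t_c,y_c)$. Call $(t_1,\dots,t_c)$ its *stage*, and number the stages $1,\dots,L$ lexicographically. Each stage has $L$ leaves. Let $Y_n$ denote all tables of stage $n$. An *entry* is a pair consisting of a leaf and a letter $a$, and its value is $\pi(Z(a))$. The letter $a_{n+1}$ is the value of an entry of stage $n+1$. That entry has letter $a_n$, and its leaf is determined by $a_0,\dots,a_n$.

Let $\Pi_n$ be the messages of the first $n$ iterations. Their entropy is at most $J$ bits, since the other processors hold only public data. Fixing $\Pi_n$ imposes a separate condition on each processor's data. So the $Y_i$ remain independent given $\Pi_n$. Under Distribution II, the data of different gates also remain independent.

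For an entry $w$ of stage $n+1$, let $D(w)$ be the total variation distance from uniform of its value given $\Pi_n$. We claim that

$$\mathbb E\sum_wD(w)^2\le bH. \tag{4.7}$$

Under Distribution I, the values are independent and uniform. Their mutual informations with $\Pi_n$ add up to at most $J$ bits. Pinsker's inequality gives (4.7).

Under Distribution II, let $\beta_i$ be the conditional mean of a table sign $z_i$. The same argument gives $\sum_i\mathbb E\beta_i^2\le2J$. The $m$ signs of a group belong to different gates, so they are conditionally independent. In particular, $\mathbb E\beta_i\beta_{i'}=\mathbb Ez_iz_{i'}=0$ for two different signs in a group.

Let $\alpha$ be the conditional mean of the sign of the group sum. If $\sum\beta_i^2\le m/2$ over the group, the conditional variance of that sum is at least $m/2$. The Berry–Esseen theorem then gives $|\alpha|=O((1+|\sum\beta_i|)/\sqrt m)$. Otherwise $\alpha^2\le1\le2\sum\beta_i^2/m$. Thus

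$$\mathbb E\alpha^2=O\Big(\frac{1+\sum_{i\in\text{group}}\mathbb E\beta_i^2}m\Big).$$

The $\rho$ groups of an entry are conditionally independent, so $D(w)^2\le\rho\sum\alpha^2$, summed over these groups. Summing over the $Lb$ entries proves (4.7).

Now put $V_n=(\Pi_n,Y_1,\dots,Y_n)$. Let $T_n$ be the expected total variation distance from uniform of $a_{n+1}$ given $V_n$. Then $T_0=0$. For $n\ge1$, put $U=(V_{n-1},Y_{n+1},\dots,Y_L)$.

Given $V_{n-1}$, the letter $a_n$ depends only on $Y_n$, which is independent of the later stages. So $(U,a_n)$ is within distance $T_{n-1}$ of $U$ paired with an independent uniform letter.

The law of $Y_{n+1}$ given $V_n$ equals its law given $\Pi_n$. This law is determined by $\Pi_{n-1}$ and the messages sent by stage $n+1$ in iteration $n$. Hence all the numbers $D(w)$ are functions of $U$. So are $a_0,\dots,a_{n-1}$.

For given $U$, different values of $a_n$ select different entries. The Cauchy–Schwarz inequality and (4.7) now give

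$$T_n\le T_{n-1}+\Big(\frac1b\,\mathbb E\sum_wD(w)^2\Big)^{1/2}\le T_{n-1}+\sqrt H.$$

Taking $n=L-1$ proves the lemma. ∎

We can now prove the main result.

**Theorem 4.1.** *Fix $0<\delta<1/2$ and an integer $K\ge1$. There are $c_0>0$ and an integer $d=O(K/\delta)$ such that the following holds for all large $p$. Consider a $B$-bit parallel splitting method for Problem (1.1), with $\kappa=p^4$ and accuracy $1/p$.*

*(a) For some affine $\Omega$ and blocks of dimension at most $p^\delta$, the method needs at least $c_0\sqrt p$ iterations if $B\le p^K$.*

*(b) For some polyhedron $\Omega$ and blocks of dimension at most $d$, it needs at least $p^{1/2-\delta}$ iterations if $B\le p^K$.*

*(c) For some polyhedron $\Omega$ and blocks of dimension at most $3$, it needs at least $p^{1/71}$ iterations if $B\le p^{1/71}$.*

Proof: In each case we choose parameters for which (4.2) and the size assumptions of Lemma 4.4 hold, the run is regular with probability $1-o(1)$, and $L\sqrt H=o(1)$.

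This suffices. A method with fewer than $L$ iterations would recover $a_L$ with probability at least $2/3-o(1)$, by Lemma 4.4. On instances outside our assumptions, its rules may be extended arbitrarily. Fixing its random string then contradicts Lemma 4.5. So at least $L$ iterations are needed.

For (a) and (b), use Distribution I and put

$$c=\lceil3/\delta\rceil,\qquad s=(2c+7)(K+1)+3c+1,\qquad d=2s+2,$$

$$N=b=q^s,\qquad m=M=8dq^2,\qquad Q=q^3.$$

Then $\eta=1/(8dq)$, so (4.2) holds. Also $|X|=O(q^2\log q)=o(Q)$.

In (a), use the affine form. It has at most $2q^{2c}$ blocks, each of dimension at most $q^6$. Let $q$ be the largest power of two with $2q^{2c}\le p$. Then $q^6\le p^\delta$ and $L\ge2^{-c-1}\sqrt p$.

In (b), use the small-block form. It has at most $q^{2c+6}$ blocks. Let $q$ be the largest power of two with $q^{2c+6}\le p$. Then $L\ge2^{-c}p^{c/(2c+6)}\ge p^{1/2-\delta}$ for large $p$.

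In both cases the total dimension is at most $p^{3/2}$, $L\le\sqrt p$, and $L(q+|X|)\le q^{c+3}=o(p)$. Moreover $p\le q^{2c+7}$ and $J\le pLB$. Hence

$$L^2H\le p^{K+1}q^{3c}/q^s\le1/q.$$

For (c), use Distribution II and the small-block form. Put

$$c=1,\quad d=3,\quad s=41,\quad N=q^7,\quad Q=q^{34},\quad M=24q^{15},\quad m=q^{33}+1.$$

Let the $R_a$ be the polynomials of degree at most one with slope in a fixed set of $N$ elements. There are $NQ=b$ of them, and $N$ pass through each point. Here $\eta=q^{-14}/24$, so (4.2) holds, and $|X|=\rho m=o(Q)$.

There are at most $q^{70}$ blocks. Let $q$ be the largest power of two with $q^{70}\le p$. Then $L=q\ge p^{1/71}\ge B$, and the size assumptions of Lemma 4.4 hold.

Each pattern used by the run is uniform, because its entry is selected by earlier stages. So the run is irregular with probability $O(L\rho M/\sqrt m)=O(\rho/\sqrt q)=o(1)$. There are $q^2\rho mQ$ gates, so we may take $J=q^4\rho mQ$. Then $H=O(\rho^2q^{-3})$ and $L\sqrt H=o(1)$. ∎

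## 5 Concluding remarks

For polynomially conditioned problems with small blocks, Theorems 3.2 and 4.1 identify $1/2$ as the limiting exponent of parallel splitting. In particular, the grouping suggested in [1] cannot be robust to both the number of operators and the condition number. This remains true with exact local solves and an unrestricted coordinator. If each processor holds a fixed group of $g$ operators, the lower bounds apply with $p/g$ in place of $p$, by making all but one operator per group a dummy.

The constraints in Theorem 4.1(a) only equate two coordinates or fix a coordinate. That part therefore holds in the linearly constrained setting of [1, 2]. Parts (b) and (c) use a more complicated public polyhedron, and we do not prove them for affine $\Omega$. All the hard operators are nonlinear, so the lower bounds make no claim about linear systems.

Robustness is attainable for planar blocks, where Method I halves its bound on the duality gap at every iteration. Theorem 4.1(c) shows that dimension two is the limit for general $\Omega$. Our upper bounds count iterations and bits, and do not bound the arithmetic cost of the subproblems. The exponent $1/71$ has not been optimized, and the exact exponent for each fixed $d\ge3$ is left open.

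## References

[1] Z. Peng, D.H. Wu, An inexact parallel splitting augmented Lagrangian method for large system of linear equations.

[2] B.S. He, Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities, *Comput. Optim. Appl.*, 42 (2009), 195–212.

[3] B.S. He, L.S. Hou, X.M. Yuan, On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming, *SIAM J. Optim.*, 25 (2015).

[4] W. Deng, M.J. Lai, Z. Peng, W. Yin, Parallel multi-block ADMM with o(1/k) convergence, *J. Sci. Comput.*, 71 (2017).

[5] R.R. Meyer, Two-segment separable programming, *Management Sci.*, 25 (1979).

[6] D.S. Hochbaum, J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM*, 37 (1990).

[7] S. Chubanov, A polynomial-time descent method for separable convex optimization problems with linear constraints, *SIAM J. Optim.*, 26 (2016).

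[8] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu, Decomposable submodular function minimization via maximum flow, *ICML*, 2021.

[9] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811.

[10] M. Ghadiri, Y.T. Lee, S. Padmanabhan, W. Swartworth, D.P. Woodruff, G. Ye, Improving the bit complexity of communication for distributed convex optimization, *STOC*, 2024.

[11] Y. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, arXiv:1506.01900.

[14] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li, A. Sidford, Complexity of highly parallel non-smooth convex optimization, arXiv:1906.10655.

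[15] N. Nisan, A. Wigderson, Rounds in communication complexity revisited, *SIAM J. Comput.*, 22 (1993).

[16] W.H. Kautz, R.C. Singleton, Nonrandom binary superimposed codes, *IEEE Trans. Inform. Theory*, 10 (1964).
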